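\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Multi-Message Private Information Retrieval: An Asymptotically Tight Converse for Arbitrary One-Round Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-round private retrieval of $P$ out of $M$ messages from $N$ replicated databases, any $T<N$ of which may collude. For $M>2P$ and $P\nmid M$, the sum capacity $C_s^P$ has been open since Banawan and Ulukus posed the problem for $T=1$. We prove that, for fixed $N$ and $T$,
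\[
C_s^P=\frac{1-T/N}{1-(1+o(1))\,(T/N)^{M/P}}\qquad\text{as } M/P\to\infty,
\]
uniformly in $P$. The converse covers all schemes, linear or not, with any message length and with zero or vanishing error. For $T=1$ and fixed $P$, the result locates the capacity inside the gap left by Banawan and Ulukus. As $M\to\infty$ with $P\nmid M$, their scheme loses a vanishing fraction of that gap, and their upper bound overestimates $C_s^P-(1-\frac1N)$ by an explicit factor that is unbounded in $N$. The proof repeatedly reveals conditionally independent copies of two unused messages, which forces the information in the answers to grow geometrically with the number of known messages. It gives no rate for the $o(1)$ term, and it does not give the exact capacity for an individual $M$ with $P\nmid M$.
\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user downloads data from several databases while hiding from each of them which data it wants \cite{Chor}. For long messages, the figure of merit is the capacity, the largest number of desired symbols per downloaded symbol. Sun and Jafar showed that the capacity for one message out of $M$, replicated on $N$ databases of which any $T$ may collude, is $(1-\rho)/(1-\rho^M)$ with $\rho=T/N$ \cite{SJ,SJcollude}.

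Banawan and Ulukus \cite{BU} asked for the capacity of multi-message PIR (MPIR), in which the user wants $P$ messages at once. For $T=1$ they found it when $P\geq M/2$ and when $P$ divides $M$. In the latter case the answer is the single-message formula with $M/P$ in place of $M$. For all other parameters they gave a lower and an upper bound, and left the capacity open.

Later work has concentrated on schemes. Wang, Heidarzadeh and Sprintson \cite{WHS22,WHS25} built schemes with short messages, which in some cases also have a higher rate. Heidarzadeh, Wang and Sprintson \cite{HWS} optimized addition-based schemes by linear programming, and raised the rate for $M=5$, $P=2$, $N=2$ from $\frac{17}{28}$ to $\frac{82}{135}$. They noted that it is unclear which of the two bounds is loose, even for such schemes. Zhang and Ge \cite{ZG} treated colluding and coded databases; for replicated colluding databases they gave an upper bound and found the capacity for $P\geq M/2$ (see also \cite{SZ}). The converse of \cite{BU} is still described as the best known one in the recent work \cite{IH}.

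Both bounds of \cite{BU} tend to $1-\frac1N$ as $M$ grows. This rate is available even when the user must learn nothing about the other messages, if the databases share randomness \cite{WBU}. The quantity at issue is therefore the excess of the capacity over $1-\frac1N$. For fixed $P$ and $N$, and $P\nmid M$, the two bounds disagree on this excess by a factor that does not tend to $1$. For $P=2$ and odd $M$ the factor tends to $(N+1)/(2\sqrt N)$.

In this paper, we determine the excess up to a factor $1+o(1)$ as $M/P\to\infty$, for every fixed $N$ and $T$ and for arbitrary one-round schemes. The single-message formula with the real number $M/P$ in place of $M$ turns out to be asymptotically correct, whatever the remainder of $M$ modulo $P$.

The main work is in the converse. The usual PIR argument compares the entropy of an answer given $k$ messages with its entropy given $k+P$ messages. It does not connect different residues of $k$ modulo $P$, and so it permits an entropy profile that oscillates with period $P$. We show that a nearly optimal scheme cannot oscillate. To do so we give an operation that transforms an entropy profile $\phi(k)$ into $2\phi(k+1)-\phi(k)$ and preserves the conditions under which it can be applied. Iterating it amplifies any oscillation until some mutual information becomes negative.

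The operation uses conditionally independent copies. This is the device behind the non-Shannon inequality of Zhang and Yeung \cite{ZY}, now called the copy lemma \cite{DFZ}. Using unboundedly many copies to prove a limiting statement goes back to Mat\'u\v{s} \cite{Matus}; see \cite{KR,MR} for conditional inequalities and their stability. In PIR, Tian \cite{Tian} used a copy argument to bound the storage cost, and Tian, Sun and Chen \cite{TSC} compared linear and non-linear codes for the storage--retrieval tradeoff. What we add is that a large supply of independent messages makes their copies almost independent, and that the resulting operation can be iterated on a retrieval scheme.

\section{Problem Formulation}

Each of $N$ databases stores $M$ independent messages $W_1,\dots,W_M$, uniform on $\mathbb F_q^L$. Entropies are in $q$-ary units unless stated otherwise. Fix $1\leq T<N$ and write
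\begin{align}
\rho=\frac TN,\qquad \Lambda=\frac NT .
\end{align}
For each demand $\cp\subseteq\{1,\dots,M\}$ with $|\cp|=P$, the user draws queries $Q_1^{[\cp]},\dots,Q_N^{[\cp]}$ independently of the messages. Database $n$ returns $A_n^{[\cp]}=a_n(Q_n^{[\cp]},W_{1:M})$, where $a_n$ is an arbitrary fixed function. Queries and answers take values in finite sets. This loses nothing, since a query matters only through the partition of the message space that it induces.

The privacy constraint is that, for every set $\ct$ of $T$ databases, the distribution of $Q_\ct^{[\cp]}$ does not depend on $\cp$. A scheme has error $\varepsilon$ if
\begin{align}\label{reliability}
H\big(W_\cp\,\big|\,Q_{1:N}^{[\cp]},A_{1:N}^{[\cp]}\big)\leq \varepsilon PL\qquad\text{for all }\cp .
\end{align}
Its download cost is $D=\sum_{n=1}^N H(A_n^{[\cp]}|Q_n^{[\cp]})$, which does not depend on $\cp$, and its sum rate is $PL/D$. The sum capacity is
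\begin{align}
C_s^P=\lim_{\varepsilon\downarrow0}\ \sup\ \frac{PL}{D},
\end{align}
where the supremum is over all $q$, all $L$ and all private schemes with error $\varepsilon$.

These conventions are generous to the scheme, which makes the converse stronger. Our achievable scheme has zero error and fixed-length answers. The results therefore also hold if zero error is required, or if the download is measured by $\sum_nH(A_n^{[\cp]})$ as in \cite{BU}.

\section{Main Results and Discussions}

We begin with a lower bound that holds for all parameters.

\begin{theorem}\label{thm:ach}
For all $M\geq P\geq1$ and $N>T\geq1$,
\begin{align}\label{lower}
C_s^P\geq\frac{1-\rho}{1-\rho^{M/P}},
\end{align}
with equality if $P$ divides $M$.
\end{theorem}

The scheme is given in Section~\ref{sec:ach}, and the equality statement is proved in Section~\ref{sec:rec}. Our main result is that no scheme improves on the term $\rho^{M/P}$ by a constant factor when $M/P$ is large.

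\begin{theorem}\label{thm:conv}
Fix $N>T\geq1$ and $\kappa>0$. There is a number $a_0=a_0(N,T,\kappa)$ such that, for all $M$ and $P$ with $M/P\geq a_0$,
\begin{align}\label{upper}
C_s^P\leq\frac{1-\rho}{1-(1+\kappa)\rho^{M/P}} .
\end{align}
Consequently, for fixed $N$ and $T$, and uniformly in $P$,
\begin{align}\label{excess}
C_s^P=(1-\rho)\left(1+(1+o(1))\,\rho^{M/P}\right)\qquad\text{as }M/P\to\infty .
\end{align}
\end{theorem}

Theorem~\ref{thm:conv} is proved in Section~\ref{sec:conv}. The proof uses compactness, and we do not obtain an explicit value of $a_0$.

The next corollary compares the result with the lower bound $\underline R_s$ and the upper bound $\bar R_s$ of \cite[Theorem~2]{BU}.

\begin{corollary}\label{cor}
Let $T=1$, fix $N\geq2$ and $0<r<P$, and put $\theta=r/P$. As $M\to\infty$ with $M\equiv r\pmod P$,
\begin{align}
\frac{C_s^P-\underline R_s}{\bar R_s-\underline R_s}\to0,\qquad\quad
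\frac{\bar R_s-(1-\frac1N)}{C_s^P-(1-\frac1N)}\to N^{\theta}\left(1-\theta+\frac\theta N\right)>1 .
\end{align}
\end{corollary}

\begin{proof}
Write each of the three rates as $(1-\frac1N)/(1-\gamma N^{-M/P})$. For $C_s^P$, Theorems~\ref{thm:ach} and~\ref{thm:conv} give $\gamma\to1$. With $a=\lfloor M/P\rfloor$, the upper bound is
\[
\bar R_s=\left(\frac{1-N^{-a}}{1-1/N}+\theta N^{-a}\right)^{-1}.
\]
Its coefficient is $\gamma=N^\theta(1-\theta+\theta/N)$, which exceeds $1$ by the weighted arithmetic--geometric mean inequality.

For the lower bound, let $y_1=N^{1/P},y_2,\dots,y_P$ be the complex roots of $y^P=N$, and let $z_i=1/(y_i-1)$. The formula in \cite{BU} is
\[
\underline R_s=\frac{\sum_ic_iz_i^M\,(y_i^M-y_i^{M-P})}{\sum_ic_iz_i^M\,(y_i^M-1)},
\]
where $\sum_ic_i=1$ and $\sum_ic_iz_i^k=0$ for $1\leq k<P$. Its coefficient is therefore
\[
\gamma=N^{M/P}\,\frac{\sum_ic_iz_i^M}{\sum_ic_iz_i^My_i^M}.
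\]
The $c_i$ do not depend on $M$. Moreover $c_1\neq0$, since otherwise the $P-1$ homogeneous Vandermonde equations would force all $c_i$ to vanish. As $|z_1|>|z_i|$ for $i\geq2$ and $|y_i|=N^{1/P}$ for all $i$, this coefficient tends to $1$. Both limits follow.
\end{proof}

Thus, for many messages, the gap in \cite{BU} is almost entirely due to the converse. The improved schemes of \cite{WHS22,HWS} cannot recover a fixed positive fraction of it, and neither can any non-linear scheme.

\section{Achievability Proof}\label{sec:ach}

The scheme uses sums of message symbols as in \cite{SJ,BU}, with the MDS alignment and random invertible precoding of \cite{SJcollude}. The number of sums of each kind is chosen as if every message entered a sum independently with probability $1-\rho^{1/P}$.

\subsection{Motivating Example: $M=5$, $P=2$, $N=4$, $T=1$}

Take $L=48$. For each of the $31$ nonempty sets of messages, each database returns one sum involving exactly those messages. Fix a nonempty set $K$ of undesired messages. Among all four databases, $16$ sums involve exactly the undesired messages in $K$. We make their undesired parts a codeword of a $[16,4]$ MDS code. Four of these sums involve no desired message, and they reveal the whole codeword. After cancellation, $124-7\cdot4=96$ equations remain in the $96$ desired symbols. The rate is $\frac{96}{124}=\frac{1-1/4}{1-4^{-5/2}}$.

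\subsection{General Achievable Scheme}

Fix a rational $x$ with $\rho^{1/P}\leq x<1$. Choose $\ell$ so that the numbers $d_j=\ell(1-x)^jx^{M-j}$, $1\leq j\leq M$, are integers and each $Nd_j$ is divisible by $P!$. Let $L=N\ell(1-x^P)/P$, and let $q$ be large. Since $1-x^P\geq P(1-x)x^P\geq P(1-x)\rho$, we have
\begin{align}\label{room}
T\ell(1-x)\leq L .
\end{align}

\begin{enumerate}
\item \textit{Slots:} For each nonempty $J\subseteq\{1,\dots,M\}$, each database has $d_{|J|}$ slots of type $J$. In a slot $s$ of type $J$ it returns $\sum_{m\in J}v_{s,m}^{\top}W_m$, where the vectors $v_{s,m}\in\mathbb F_q^L$ make up the query. A database has $\ell(1-x^M)$ slots, and each message occurs in $\ell(1-x)$ of them.

\item \textit{Precoding:} The user draws independent uniform invertible $L\times L$ matrices $\mathbf S_m$ and sets $v_{s,m}=\mathbf S_mu_{s,m}$. The vectors $u_{s,m}$ depend only on $\cp$ and are chosen next.

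\item \textit{Undesired messages:} For a nonempty set $K$ disjoint from $\cp$, group $K$ consists of the slots whose type satisfies $J\setminus\cp=K$. It has $e_K=\ell(1-x)^{|K|}x^{M-P-|K|}$ slots at each database. Assign to these slots the columns of a generator matrix of an $[Ne_K,Te_K]$ MDS code. For each $m\notin\cp$, reserve disjoint blocks of $Te_K$ coordinates of $\mathbb F_q^L$, one for each $K\ni m$. They occupy $T\ell(1-x)$ coordinates, so they fit by (\ref{room}). For $s$ in group $K$ and $m\in K$, let $u_{s,m}$ be the column of $s$ placed in the block of $K$.

\item \textit{Desired messages:} Exactly $N\ell(1-x^P)=PL$ slots involve a desired message. Choose the $u_{s,m}$ with $m\in\cp$ so that (i) the desired parts of these slots form a nonsingular $PL\times PL$ system, and (ii) for each $m\in\cp$, the vectors $u_{s,m}$ at any $T$ databases are linearly independent.
\end{enumerate}

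The last choice is possible. Regard the entries of these vectors as indeterminates. Share the slots of each type $J$ equally among the members of $J\cap\cp$, so that every desired message receives $L$ slots. Giving each message a basis on its own slots, and zero on the others, makes the determinant in (i) nonzero. Hence that determinant is a nonzero polynomial. By (\ref{room}), each requirement in (ii) is implied by the nonvanishing of a minor that is also a nonzero polynomial. Over a large field, the product of these polynomials is nonzero at some point.

\subsection{Decodability, Privacy, and Calculation of the Achievable Rate}

The undesired parts of the answers in group $K$ are a sum of codewords of one MDS code, and hence form a codeword. The $Ne_Kx^P\geq Te_K$ slots of type $K$ reveal enough coordinates to determine it. The user cancels all these codewords and solves the system in (i).

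Any $T$ databases hold $Te_K$ columns of the code of group $K$, and these are linearly independent. Together with (ii), this shows that for every message $m$ their vectors $u_{s,m}$ are linearly independent. Their vectors $v_{s,m}$ are therefore uniform over all linearly independent tuples, independently for different $m$. This distribution does not depend on $\cp$.

The scheme retrieves $N\ell(1-x^P)$ symbols and downloads $N\ell(1-x^M)$. Letting $x\downarrow\rho^{1/P}$ proves (\ref{lower}).

\section{Converse Proof}\label{sec:conv}

\subsection{Motivating Example: $P=2$, $T=1$}

This subsection only explains the idea. Let $F(k)$ be the information that an answer carries about $k$ messages, plus a suitable constant. The standard converse says that $F(k+2)\geq NF(k)$. This holds with equality for
\[
F(k)=N^{k/2}\big(1+\beta(-1)^k\big),
\]
whatever $\beta$ is. For odd $M$, the upper bound of \cite{BU} corresponds to a positive $\beta$, and (\ref{lower}) corresponds to $\beta=0$.

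Revealing one message replaces $F(k)$ by $F(k+1)$. Now take two messages and reveal, in place of their true values, conditionally independent samples from their two posterior distributions. We will see that the two effects then add, so that $F(k)$ is replaced by $2F(k+1)-F(k)$. After $\ell$ such steps the profile is
\[
N^{k/2}\Big((2\sqrt N-1)^\ell+\beta(-1)^{k+\ell}(2\sqrt N+1)^\ell\Big).
\]
For large $\ell$ this is not monotone in $k$, unless $\beta=0$. The proof consists in showing that the step is valid with small error, and that it can be repeated.

\subsection{The Recursion and Its Slack}\label{sec:rec}

Fix a scheme with error $\varepsilon<1$. By privacy, the law of $(Q_\ct^{[\cp]},A_\ct^{[\cp]},W_{1:M})$ does not depend on $\cp$. For $0\leq k\leq M$ we may thus define
\begin{align}
g(k)=\frac1{PL}\,\E\,H(A_\ct|Q_\ct,W_\ck),\qquad F(k)=\frac{1-\varepsilon}{\Lambda-1}-g(k),
\end{align}
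where $\E$ averages over all $T$-sets $\ct$ of databases and all $k$-sets $\ck$ of messages. Since the queries are jointly independent of the messages, conditioning on further queries does not change these entropies. The function $F$ is nondecreasing, and $F(M)=(1-\varepsilon)/(\Lambda-1)$.

For $0\leq k\leq M-P$, define
\begin{align}
\xi(k)&=F(k+P)-\Lambda F(k)=\Lambda g(k)-g(k+P)-(1-\varepsilon),\\
\mu(k)&=\frac1{PL}\,\E\,H\big(A_{\bar\ct}^{[\cp]}\,\big|\,A_\ct^{[\cp]},Q_{1:N}^{[\cp]},W_{\ck\cup\cp}\big),\\
\iota(k)&=\frac1{PL}\,\E\,I\big(A_\ct^{[\cp]};A_{\bar\ct}^{[\cp]}\,\big|\,Q_{1:N}^{[\cp]},W_\ck\big).
\end{align}
Here $\bar\ct$ is the complement of $\ct$, and the average is over $\ct$ and over disjoint sets $\cp,\ck$ of sizes $P,k$. The inequality $\xi\geq0$ is the standard recursion of \cite{SJcollude,BU}. We also need to know what a small slack $\xi$ implies.

\begin{lemma}[Slack Lemma]\label{lem:slack}
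For $0\leq k\leq M-P$, we have $0\leq\mu(k)\leq\xi(k)$ and $\iota(k)\leq(N+1)\xi(k)$.
\end{lemma}

\begin{proof}
Let $h(s)$ be the average of $\frac1{PL}H(A_{\mathcal N}^{[\cp]}|Q_{1:N}^{[\cp]},W_\ck)$ over $\cp$, $\ck$ and all $s$-sets $\mathcal N$ of databases. Then $h(0)=0$ and $h(T)=g(k)$, and $h$ is concave because conditioning does not increase entropy. So $d(s)=h(s)-\frac sNh(N)$ is concave and vanishes at $0$ and $N$. As $1\leq T\leq N-1$, it follows that $0\leq d(s)\leq Nd(T)$ for every $s$.

Omitting superscripts, the chain rule gives
\begin{align*}
H(A_{1:N}|Q_{1:N},W_\ck)={}&I(W_\cp;A_{1:N}|Q_{1:N},W_\ck)+H(A_\ct|Q_{1:N},W_{\ck\cup\cp})\\
&+H(A_{\bar\ct}|A_\ct,Q_{1:N},W_{\ck\cup\cp}).
\end{align*}
By (\ref{reliability}), the first term is at least $(1-\varepsilon)PL$. Averaging yields $h(N)\geq1-\varepsilon+g(k+P)+\mu(k)$, that is,
\[
\xi(k)\geq\Lambda h(T)-h(N)+\mu(k)=\Lambda d(T)+\mu(k).
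\]
Finally, $\iota(k)=h(T)+h(N-T)-h(N)=d(T)+d(N-T)\leq(N+1)d(T)$.
\end{proof}

It is convenient to remove the geometric growth of $F$ by setting
\begin{align}
\Psi(k)=\Lambda^{(M-k)/P}\,\frac{F(k)}{F(M)} .
\end{align}
Then $\Psi(M)=1$ and
\begin{align}\label{psimono}
\Psi(k+P)-\Psi(k)=\Lambda^{(M-k-P)/P}\,\frac{\xi(k)}{F(M)}\geq0 .
\end{align}
Subadditivity of entropy gives $D\geq\Lambda PL\,g(0)$, and $g(0)=F(M)-F(0)$. Therefore
\begin{align}\label{download}
\frac D{PL}\geq\frac{1-\varepsilon}{1-\rho}\Big(1-\Psi(0)\,\rho^{M/P}\Big).
\end{align}
If $P$ divides $M$, then $\Psi(0)\leq\Psi(M)=1$ by (\ref{psimono}). This completes the proof of Theorem~\ref{thm:ach}. For Theorem~\ref{thm:conv}, we must compare $\Psi$ on different residue classes modulo $P$.

\subsection{Conditionally Independent Copies}

For finite-valued random variables, the conditional total correlation is
\[
\TC(V_{1:w}|Y)=\sum_{i=1}^wH(V_i|Y)-H(V_{1:w}|Y)\geq0 .
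\]
For $w=2$ it equals $I(V_1;V_2|Y)$. If $H(Y|Y')\leq\delta$ and $H(Y'|Y)\leq\delta$, then replacing the condition $Y$ by $Y'$ changes any conditional entropy by at most $\delta$. Hence
\begin{align}\label{swap}
\big|\TC(V_{1:w}|Y)-\TC(V_{1:w}|Y')\big|\leq(w+1)\delta .
\end{align}

We call $\tilde V_1,\dots,\tilde V_\nu$ \emph{copies of $V_1,\dots,V_\nu$ over $Z$} if they are conditionally independent given $Z$ and each $(Z,\tilde V_i)$ has the law of $(Z,V_i)$. They are obtained by sampling each $\tilde V_i$ separately from the conditional law of $V_i$ given $Z$. Copies of independent variables need not be independent. However, a few copies chosen from a large independent family nearly are.

\begin{lemma}[Spare Variables Lemma]\label{lem:spare}
Let $Y$ be a function of $Z$. Suppose that $\TC(V_{1:\nu}|Y)\leq\tau$ and that $I(V_i;Z|Y)\leq b$ for all $i$. Let $\tilde V_{1:\nu}$ be copies of $V_{1:\nu}$ over $Z$, and let $\mathcal I$ be a uniformly chosen $w$-subset of $\{1,\dots,\nu\}$, where $w<\nu$. Then
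\begin{align}
\E_{\mathcal I}\,\TC(\tilde V_{\mathcal I}|Y)\leq\frac{w(wb+\tau)}{\nu-w}.
\end{align}
\end{lemma}

\begin{proof}
Generate the copies independently of $V_{1:\nu}$ given $Z$. Fix a set $J$ with $|J|<w$. For $i\notin J$, the triples $(Z,\tilde V_J,\tilde V_i)$ and $(Z,\tilde V_J,V_i)$ have the same law. Hence
\begin{align}
\sum_{i\notin J}I(\tilde V_i;\tilde V_J|Y)&=\sum_{i\notin J}I(V_i;\tilde V_J|Y)\\
&\leq I(V_{\bar J};\tilde V_J|Y)+\tau\label{sp1}\\
&\leq I(Z;\tilde V_J|Y)+\tau\label{sp2}\\
&\leq wb+\tau,\label{sp3}
\end{align}
where (\ref{sp1}) uses $\TC(V_{\bar J}|Y)\leq\tau$, (\ref{sp2}) is data processing, and (\ref{sp3}) uses the conditional independence of the copies given $Z$. So the average of $I(\tilde V_i;\tilde V_J|Y)$ over $i\notin J$ is at most $(wb+\tau)/(\nu-w)$. Now list $\mathcal I$ in a random order $i_1,\dots,i_w$, and use $\TC(\tilde V_{\mathcal I}|Y)=\sum_sI(\tilde V_{i_s};\tilde V_{i_1},\dots,\tilde V_{i_{s-1}}|Y)$.
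\end{proof}

The next lemma is an elementary Shannon inequality. We will use each of the two terms on its left-hand side.

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
For any $Y,A,B$ and $V=(V_1,\dots,V_w)$,
\begin{align}
\TC(V|Y,A)+I(A;B|Y,V)\leq\TC(V|Y)+\TC(V|Y,A,B)+\sum_{i=1}^wI(A;B|Y,V_i).
\end{align}
\end{lemma}

\begin{proof}
Suppress the common condition $Y$. Any variable $V'$ satisfies
\[
H(V'|A)+H(V'|B)-H(V')-H(V'|A,B)=I(A;B|V')-I(A;B).
\]
Sum this identity over $V'=V_1,\dots,V_w$, and subtract it for $V'=V$. The result says that the right-hand side of the lemma exceeds the left-hand side by $\TC(V|B)+(w-1)I(A;B)\geq0$.
\end{proof}

\subsection{Doubling an Entropy Profile}\label{sec:doubling}

We now isolate the properties of a nearly optimal scheme that survive the operation. Write $M=aP+r$. The messages will be grouped into blocks of $r$, called heads, and blocks of $P-r$, called tails. One head and one tail make up a demand.

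Let $\Omega_u=\{1,\dots,u\}\times\{1,2\}$. Its elements $(i,1)$ are \emph{heads} and its elements $(i,2)$ are \emph{tails}. A \emph{pair} is a set of one head and one tail. A set has \emph{shape} $(i,j)$ if it contains $i$ heads and $j$ tails.

\begin{definition}\label{def:model}
Let $\phi:\{0,1,2,\dots\}^2\to\mathbb R$. A \emph{model} of $\phi$ of size $u$ and tolerance $\delta$ consists of finite-valued random variables $G$, $A$, $X_v$ for $v\in\Omega_u$, and $B_S$ for each pair $S\subseteq\Omega_u$, together with a choice of the unit of entropy, such that the following hold for every pair $S$ and every $K\subseteq\Omega_u$:
\begin{enumerate}
\item[(M1)] $\TC(X_{\Omega_u}|G)\leq\delta$;
\item[(M2)] $H(X_S|G,A,B_S)\leq\delta$ and $H(B_S|G,A,X_S)\leq\delta$;
\item[(M3)] $I(A;B_S|G,X_K)\leq\delta$ if $K\cap S=\emptyset$;
\item[(M4)] $\big|I(X_K;A|G)-\phi(i,j)+\phi(0,0)\big|\leq\delta$ if $K$ has shape $(i,j)$.
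\end{enumerate}
We call $\phi$ \emph{admissible} if it has models of every size and every positive tolerance.
\end{definition}

In the application, $A$ is the answer of $T$ databases, and $B_S$ is the answer of the other databases when the demand is $S$. The variable $G$ holds the queries and some known messages. Note that (M1) implies, for disjoint sets $K$ and $K'$,
\begin{align}\label{M1cons}
\TC(X_{K'}|G,X_K)\leq\delta,\qquad I(X_K;X_{K'}|G)\leq\delta .
\end{align}

\begin{lemma}[Doubling Lemma]\label{lem:double}
If $\phi$ is admissible, then so is
\begin{align}
(\Gamma\phi)(i,j)=2\phi(i+1,j)-\phi(i,j).
\end{align}
\end{lemma}

\begin{proof}
Fix a size $u$, and put $U=\Omega_u$ and $b=|\phi(2u+1,2u)-\phi(2u,2u)|+1$. Choose an integer $w\geq3$, and let $\nu=w+uw^2$. Take a model of $\phi$ of size $2u+\nu$ and tolerance $\delta$. Constants in $O(\delta)$ may depend on $u$ and $w$. We will first take $w$ large and then $\delta$ small.

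Let $\Pi$ be the set of the $\nu$ heads outside $\Omega_{2u}$. For $U'\subseteq\Omega_{2u}$, define
\[
Z_{U'}=\big(G,\ A,\ X_{U'},\ (B_S)_{S\subseteq U'}\big).
\]
By (M2),
\begin{align}\label{Zsmall}
H(Z_{U'}|G,A,X_{U'})\leq4u^2\delta .
\end{align}
Let $c\in\Pi$, and let $Y$ be a function of $Z_{U'}$ that includes $G$. From (\ref{Zsmall}), (\ref{M1cons}) and (M4), for small $\delta$,
\begin{align}\label{bbound}
I(X_c;Z_{U'}|Y)\leq I(X_c;Z_{U'}|G)\leq I(X_c;A,X_{\Omega_{2u}}|G)+O(\delta)\leq b .
\end{align}

\medskip\noindent\textit{Step 1: Copies over an enlarged set are nearly independent given $A$.}
Fix $K\subseteq U$, of shape $(i,j)$. Form $U'$ by adding $i$ heads and $j$ tails from $\Omega_{2u}\setminus U$ to $U$. Then $U'\setminus K$ has shape $(u,u)$, so it splits into pairs $S_1,\dots,S_u$. Let $K_0=K$ and $K_s=K_{s-1}\cup S_s$, so that $K_u=U'$. Let $(\hat X_c)_{c\in\Pi}$ be copies of $(X_c)_{c\in\Pi}$ over $Z_{U'}$.

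For a $w$-subset $\mathcal I$ of $\Pi$, apply Lemma~\ref{lem:transfer} with $Y=(G,X_{K_{s-1}})$, $B=B_{S_s}$ and $V=\hat X_{\mathcal I}$. The variables $Y$, $A$ and $B$ are all part of $Z_{U'}$. Hence $I(A;B|Y,\hat X_c)=I(A;B|Y,X_c)\leq\delta$ by (M3). By (M2) and (\ref{swap}), the condition $(Y,A,B_{S_s})$ can be replaced by $(Y,A,X_{S_s})$ at cost $O(\delta)$. We obtain
\begin{align}
\TC(\hat X_{\mathcal I}|G,A,X_{K_{s-1}})\leq\TC(\hat X_{\mathcal I}|G,X_{K_{s-1}})+\TC(\hat X_{\mathcal I}|G,A,X_{K_s})+O(\delta).
\end{align}
Chain these inequalities for $s=1,\dots,u$. The final term $\TC(\hat X_{\mathcal I}|G,A,X_{U'})$ is $O(\delta)$, by (\ref{Zsmall}), (\ref{swap}) and $\TC(\hat X_{\mathcal I}|Z_{U'})=0$. Lemma~\ref{lem:spare} bounds the average of each term $\TC(\hat X_{\mathcal I}|G,X_{K_{s-1}})$; its hypotheses hold by (\ref{M1cons}) and (\ref{bbound}). Thus
\begin{align}\label{step1}
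\E_{\mathcal I}\,\TC(\hat X_{\mathcal I}|G,A,X_K)\leq u\,\frac{w(wb+\delta)}{\nu-w}+O(\delta)=b+O(\delta).
\end{align}

\medskip\noindent\textit{Step 2: Two copies that work for every $K$.}
The set $U'$ in Step~1 depends on $K$. To remove this dependence, let $(\tilde X_c)_{c\in\Pi}$ be copies of $(X_c)_{c\in\Pi}$ over $Z_U$. Since $Z_U$ is part of $Z_{U'}$, the pair $(Z_U,\hat X_c)$ has the law of $(Z_U,X_c)$. So the $\tilde X_c$ are also copies of the $\hat X_c$ over $Z_U$.

Apply Lemma~\ref{lem:spare} to the $w$ variables $\hat X_{\mathcal I}$, with $Z=Z_U$, $Y=(G,A,X_K)$, $\tau=\TC(\hat X_{\mathcal I}|Y)$ and subsets of size two. Then average over $\mathcal I$ and use (\ref{step1}). For a uniformly chosen two-element subset $\{c,d\}$ of $\Pi$, this gives
\begin{align}
\E\,I(\tilde X_c;\tilde X_d|G,A,X_K)\leq\frac{2(2b+b)}{w-2}+O(\delta).
\end{align}
Applying Lemma~\ref{lem:spare} directly to $(X_c)_{c\in\Pi}$, with $Y=(G,X_K)$, gives
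\begin{align}
\E\,I(\tilde X_c;\tilde X_d|G,X_K)\leq\frac{2(2b+\delta)}{\nu-2}\leq\frac{4b}{w-2}+O(\delta).
\end{align}
Sum both bounds over the $4^u$ subsets of $U$. It follows that there are distinct $c,d\in\Pi$ such that, for every $K\subseteq U$,
\begin{align}\label{good}
I(\tilde X_c;\tilde X_d|G,X_K)\leq\eta,\qquad I(\tilde X_c;\tilde X_d|G,A,X_K)\leq\eta,
\end{align}
where $\eta=10\cdot4^ub/(w-2)+O(\delta)$.

\medskip\noindent\textit{Step 3: The new model.}
Keep $A$, the $X_v$ with $v\in U$, and the $B_S$ with $S\subseteq U$. Replace $G$ by $G'=(G,\tilde X_c,\tilde X_d)$. Condition (M2) persists, because conditioning does not increase entropy.

For any function $Y$ of $Z_U$, expanding $I(Y;\tilde X_c,\tilde X_d|G)$ gives
\begin{align*}
H(Y|G')={}&H(Y|G,X_c)+H(Y|G,X_d)-H(Y|G)\\
&+I(\tilde X_c;\tilde X_d|G)-I(\tilde X_c;\tilde X_d|G,Y).
\end{align*}
Here we replaced a copy by its original in the terms that contain only one copy. By (\ref{good}), for $Y=X_K$ and for $Y=(A,X_K)$ with $K\subseteq U$,
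\begin{align}\label{additive}
\big|H(Y|G')-H(Y|G,X_c)-H(Y|G,X_d)+H(Y|G)\big|\leq\eta .
\end{align}
With (\ref{M1cons}), this shows that $|H(X_K|G')-H(X_K|G)|\leq\eta+2\delta$. So (M1) holds for $G'$ with tolerance $\delta+(2u+1)(\eta+2\delta)$.

For (M4), use (\ref{additive}) with $Y=X_K$, $Y=A$ and $Y=(A,X_K)$. It shows that $I(X_K;A|G')$ is within $3\eta$ of
\[
I(X_K;A|G,X_c)+I(X_K;A|G,X_d)-I(X_K;A|G).
\]
If $K$ has shape $(i,j)$, the chain rule and (M4) put each of the first two terms within $2\delta$ of $\phi(i+1,j)-\phi(1,0)$. Hence $I(X_K;A|G')$ is within $3\eta+5\delta$ of $(\Gamma\phi)(i,j)-(\Gamma\phi)(0,0)$.

For (M3), let $S\subseteq U$ be a pair disjoint from $K\subseteq U$. Lemma~\ref{lem:transfer}, with $Y=(G,X_K)$ and $V=(\tilde X_c,\tilde X_d)$, gives
\begin{align}
I(A;B_S|G',X_K)&\leq I(\tilde X_c;\tilde X_d|G,X_K)+I(\tilde X_c;\tilde X_d|G,X_K,A,B_S)+2\delta\label{m3a}\\
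&\leq I(\tilde X_c;\tilde X_d|G,X_K)+I(\tilde X_c;\tilde X_d|G,A,X_{K\cup S})+5\delta\label{m3b}\\
&\leq2\eta+5\delta,\label{m3c}
\end{align}
where (\ref{m3a}) uses (M3) for $K\cup\{c\}$ and $K\cup\{d\}$, (\ref{m3b}) uses (M2) and (\ref{swap}), and (\ref{m3c}) is (\ref{good}).

We have built a model of $\Gamma\phi$ of size $u$. Its tolerance is at most $\eta+\delta$ times a constant depending only on $u$. Since $b$ does not depend on $w$ or $\delta$, this can be made arbitrarily small.
\end{proof}

\begin{lemma}[Rigidity Lemma]\label{lem:rigid}
Let $\phi:\mathbb Z\times\{0,1,2,\dots\}\to(0,\infty)$, and suppose that $(i,j)\mapsto\phi(i_0+i,j)$ is admissible for every $i_0\in\mathbb Z$. If, for some $\lambda>0$, the sequence $\lambda^{-i}\phi(i,0)$ is bounded above on $\mathbb Z$, then $\phi(1,0)=\lambda\phi(0,0)$.
\end{lemma}

\begin{proof}
Write $f_\ell(i)=(\Gamma^\ell\phi)(i,0)$. By Lemma~\ref{lem:double}, every shift of $\Gamma^\ell\phi$ is admissible. Condition (M4) for a single head, together with the nonnegativity of mutual information, then shows that $f_\ell$ is nondecreasing on $\mathbb Z$. Hence $f_{\ell+1}(i)=2f_\ell(i+1)-f_\ell(i)\geq f_\ell(i)$, and so $f_\ell\geq f_0>0$ for all $\ell$.

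Let $\psi(i)=2^if_0(i)$. Its $\ell$th forward difference is $2^if_\ell(i)$, which is positive. For each $i$, the sequence $\psi(i),\psi(i-1),\psi(i-2),\dots$ is therefore completely monotone. Hausdorff's moment theorem \cite[Section~VII.3]{Feller} states that a completely monotone sequence is the moment sequence of a finite positive measure on $[0,1]$. The Cauchy--Schwarz inequality then gives $\psi(i-1)^2\leq\psi(i)\psi(i-2)$. Thus $\log f_0(i)-i\log\lambda$ is convex on $\mathbb Z$. It is bounded above, so it is constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

By (\ref{download}), it suffices to show that $\Psi(0)\leq1+\kappa$ for every scheme with $M/P$ sufficiently large and $\varepsilon\leq\rho^{M/P}$. Suppose not. Then there is a sequence of schemes with
\begin{align}
M/P\to\infty,\qquad\varepsilon\leq\rho^{M/P},\qquad\Psi(0)>1+\kappa .
\end{align}
The parameters $M,P,L,q$ may all vary along the sequence, while $N$ and $T$ are fixed. Limits below are taken along this sequence. Write $M=aP+r$ with $0\leq r<P$. We have $r\geq1$, since $r=0$ would give $\Psi(0)\leq1$.

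Because $F$ is nondecreasing, $\Psi(k)\leq\Lambda$ for $M-P<k\leq M$, and $\Psi(k)\geq\Lambda^{-1}\Psi(P\lfloor k/P\rfloor)$ for all $k$. With (\ref{psimono}), this gives
\begin{align}\label{psibound}
\Lambda^{-1}\leq\Psi(k)\leq\Lambda,\qquad0\leq k\leq M .
\end{align}

\medskip\noindent\textit{A window with small slack.}
Let $\omega=\lfloor a^{1/4}\rfloor$, and consider the offsets $o=ir+j(P-r)$ with $|i|\leq\omega$ and $0\leq j\leq\omega$. They satisfy $|o|\leq\omega P$. For $\omega\leq t<a-\omega$ we thus have $0\leq tP+o\leq M-P$. For each offset, the nonnegative increments $\Psi(tP+o+P)-\Psi(tP+o)$ telescope over these $t$ to at most $\Lambda$. Hence there is one $t$ for which the increments at all offsets are at most
\begin{align}\label{window}
\frac{(2\omega+1)(\omega+1)\Lambda}{a-2\omega}\to0 .
\end{align}
Put $k^*=tP$ and $k(i,j)=k^*+ir+j(P-r)$. By (\ref{psimono}), for $k=k(i,j)$,
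\[
\frac{\xi(k)}{F(k^*)}=\Lambda^{(k+P-k^*)/P}\ \frac{\Psi(k+P)-\Psi(k)}{\Psi(k^*)} .
\]
Also $F(k^*)=F(M)\rho^{M/P}\Lambda^t\Psi(k^*)$, where $t\geq\omega\to\infty$ and $F(M)$ is bounded away from zero. Using (\ref{psibound}) and (\ref{window}), we conclude that for every fixed $(i,j)$,
\begin{align}\label{small}
\frac{\xi(k(i,j))}{F(k^*)}\to0,\qquad\frac{\varepsilon}{F(k^*)}\to0 .
\end{align}

By (\ref{psibound}), the ratio $F(k(i,j))/F(k^*)$ is within a factor $\Lambda^2$ of $\Lambda^{(ir+j(P-r))/P}$. Pass to a diagonal subsequence along which $r/P\to\theta\in[0,1]$ and
\begin{align}\label{limit}
\frac{F(k(i,j))}{F(k^*)}\to\phi(i,j)\qquad\text{for all }i\in\mathbb Z,\ j\geq0 .
\end{align}
Then $\phi$ is positive, $\phi(0,0)=1$, and $\phi(i,0)\leq\Lambda^2\Lambda^{i\theta}$ for all $i\in\mathbb Z$.

\medskip\noindent\textit{Every shift of $\phi$ is admissible.}
Fix $i_0\in\mathbb Z$ and a size $u$. Take a scheme far along the sequence, and let $k_0=k(i_0,0)$. Then $k_0\geq0$ and $k_0+uP=k(i_0+u,u)\leq M-P$.

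Choose a uniform $T$-set $\ct$ of databases and, independently, a uniform ordering of the messages. Call the first $k_0$ messages known. Divide the next $uP$ messages into $u$ heads of $r$ messages and $u$ tails of $P-r$ messages. Let $X_v$ be the contents of block $v\in\Omega_u$. A pair $S$ then specifies a demand $\cp(S)$.

Draw $Q_\ct$ from its law, which by privacy is the same for all demands. For each pair $S$, draw queries for $\bar\ct$ from the conditional law of $Q_{\bar\ct}^{[\cp(S)]}$ given $Q_\ct$. Make all these choices independently of the messages. Let $A$ be the answers of $\ct$, and let $B_S$ be the answers of $\bar\ct$ to the queries drawn for $S$. Let $G$ consist of $\ct$, the ordering, all the queries, and the known messages.

The blocks are independent given $G$, so (M1) holds exactly. For each $S$, the queries $Q_\ct$ and those drawn for $S$ have the joint law of $Q_{1:N}^{[\cp(S)]}$. The remaining queries do not affect entropies involving only $A$, $B_S$ and messages. Conditioning on the random ordering and on $\ct$ produces exactly the averages of Section~\ref{sec:rec}. So, if $K$ has shape $(i,j)$ and $k=k(i_0+i,j)$, then in $q$-ary units
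\begin{align}
H(X_S|G,A,B_S)&\leq PL\,\varepsilon,\\
H(B_S|G,A,X_S)&=PL\,\mu(k_0),\\
I(A;B_S|G,X_K)&=PL\,\iota(k)\qquad\text{if }K\cap S=\emptyset,\\
I(X_K;A|G)&=PL\,\big(F(k)-F(k_0)\big).
\end{align}
Take $PL\,F(k^*)$ as the unit of entropy. By Lemma~\ref{lem:slack}, (\ref{small}) and (\ref{limit}), these variables form a model of $(i,j)\mapsto\phi(i_0+i,j)$ whose tolerance tends to zero. Hence this function is admissible.

\medskip\noindent\textit{The contradiction.}
Lemma~\ref{lem:rigid} with $\lambda=\Lambda^\theta$ gives $\phi(1,0)=\Lambda^\theta$. Therefore
\begin{align}\label{ratio}
\frac{\Psi(k^*+r)}{\Psi(k^*)}=\Lambda^{-r/P}\,\frac{F(k^*+r)}{F(k^*)}\to1 .
\end{align}
However, $k^*\equiv0$ and $k^*+r\equiv M\pmod P$. So (\ref{psimono}) gives
\[
\Psi(k^*)\geq\Psi(0)>1+\kappa,\qquad\Psi(k^*+r)\leq\Psi(M)=1,
\]
which contradicts (\ref{ratio}). This proves (\ref{upper}), and (\ref{excess}) follows by combining it with (\ref{lower}). \qed

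\section{Conclusions}

For fixed $N$ and $T$, we showed that the one-round MPIR sum capacity exceeds $1-\rho$ by $(1+o(1))(1-\rho)\rho^{M/P}$ as $M/P\to\infty$, with no restriction on the form of the answers. For non-colluding databases and fixed $P$, this settles the gap of \cite{BU} asymptotically, in favor of the achievable scheme. Three questions remain: the exact capacity for a given $M>2P$ with $P\nmid M$, the speed of convergence in (\ref{excess}), and whether non-linear schemes give any gain at finite $M$.

\end{document}
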